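# Online Density Estimation with Arbitrary Mixtures of Markov Forests in Smoothed Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Koriche (2016) asked whether arbitrary mixtures of trees can be learned online under the log-loss. We study this question when the environment is adaptive but *$\sigma$-smooth*: in each trial, each variable takes each value with probability at least $\sigma$, given the other variables. The experts are all mixtures of $k$ Markov forests on $n$ variables, and every component has its own unknown structure and parameters. We give an improper learner with expected regret at most $\varepsilon T+\exp(L^{O(1)})$ and per-round time $\exp(L^{O(1)})$, where $L=1/\sigma+\ln(nk/\varepsilon)$. For constant $\sigma$, the time and the additive term are quasi-polynomial in $n$, $k$ and $1/\varepsilon$ together. The outcomes need not come from a mixture of forests, or from any fixed distribution. If sparse noisy parities are hard, polynomial time and a polynomial convergence rate cannot both be achieved, even for $k=2$ and $\sigma=1/4$. The question remains open without smoothing.

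## 1 INTRODUCTION

Markov forests are among the few graphical models for which inference and learning are both tractable. A maximum likelihood forest is found by one spanning tree computation (Chow and Liu, 1968). A single forest, however, cannot describe a population whose subgroups have different dependencies. The usual remedy is a *mixture* of forests, in which every component has its own graph and probability tables (Meila and Jordan, 2000). Inference remains easy, but learning becomes much harder, because the learner must group the outcomes without knowing the graphs that distinguish the groups.

In online density estimation, the learner announces a distribution $Q_t$ over $\mathcal X=[m]^n$ at each trial $t$. It then receives an outcome $x^t$ and pays $-\ln Q_t(x^t)$. Let $\mathcal M_k$ be the class of mixtures of $k$ Markov forests. The regret is

$$R_T=\mathbb E\Big[\sum_{t=1}^T\ln\frac1{Q_t(x^t)}-\min_{M\in\mathcal M_k}\sum_{t=1}^T\ln\frac1{M(x^t)}\Big].$$

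Exponential weights over a discretization of $\mathcal M_k$ has small regret, but takes time exponential in $n$. Koriche (2016) gave an efficient algorithm for single forests, and for combinations of forests that share one set of parameters. His analysis uses the fact that the loss is affine in the structure. This fails for arbitrary mixtures, and he left their learnability open.

We study the problem in the spirit of smoothed analysis (Spielman and Teng, 2004). A distribution $\mathcal D$ on $\mathcal X$ is **$\sigma$-smooth** if it has full support and

$$\mathcal D(X_i=b\mid X_{-i}=x_{-i})\ge\sigma\quad\text{for all } i,\ b,\ x.$$

A $\sigma$-smooth environment draws $x^t$ from a $\sigma$-smooth distribution $\mathcal D_t$, which it chooses after seeing the whole past and $Q_t$. For example, an adversary may pick any outcome, after which each coordinate is independently redrawn uniformly with probability $m\sigma$. Ising models of bounded $\ell_1$-width on arbitrary graphs are also smooth, as are all their mixtures.

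**Our Results.** Put $L=1/\sigma+\ln(nk/\varepsilon)$. In every $\sigma$-smooth environment, our algorithm achieves

$$R_T\le\varepsilon T+\exp(L^{O(1)})$$

with per-round time $\exp(L^{O(1)})$. Here $\varepsilon$ is the excess loss per outcome, whereas the loss itself is typically of order $n$. Nothing is assumed about the degrees, parameters, weights or separation of the components. As a consequence, any $\sigma$-smooth distribution can be learned in time $\exp(L^{O(1)})$ with expected KL divergence within $\varepsilon$ of that of the best mixture.

The result has three limitations. The exponent is polynomial in $1/\sigma$, so unsmoothed sequences are not covered. The predictions can be sampled exactly and evaluated approximately, but they are not mixtures of forests. Finally, the exponents are too large for practical use.

The main step finds, for every tree $P$ at once, a model that is nearly as likely as $P$ on most outcomes. Suppose that a known tree $P_0$ trails $P$ by at most $W$ nats. We write $\ln(P/P_0)$ as a linear form in statistics that depend on $P_0$ but not on $P$. A forecaster then replaces these noisy statistics by a vector that nearly preserves each linear form on most trials.

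If this vector is long, an explicit model built from $P_0$ already beats $P$. If it is short, a perceptron-like procedure halves $W$ after only polylogarithmically many updates. All such update sequences can be enumerated, so the outcomes never have to be assigned to components. When $W$ has become polylogarithmic, a convex correction removes the remaining gap.

**Paper Structure.** Section 2 compares two Markov trees with different structures, and Section 3 builds the forecaster. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 contains the computational lower bound. Section 7 discusses related work and open problems.

## 2 PAIRS OF MARKOV TREES

Throughout, $n,m\ge2$ and $0<\varepsilon<1$. Note that $m\le1/\sigma$. A quantity is *polylogarithmic* if it is at most $L^{O(1)}$, and *quasi-polynomial* if it is at most $\exp(L^{O(1)})$. Time counts arithmetic operations on reals.

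A *pattern* is a function $\mathbf 1[x_A=a]$, and its size is $|A|$. Let $\phi(x)\in\{0,1\}^d$ list all patterns of size at most 9, so that $9\le d\le(nm+1)^9$. A *cell* is a set $Z=\{x:x_U=a\}$, and the coordinates in $U$ are *pinned*.

Let $\nu=\lceil2nm/\varepsilon\rceil$. Let $\mathcal T$ be the set of Markov trees, rooted at node 1, whose conditional probability tables contain only positive multiples of $1/\nu$. Then $|\mathcal T|\le n^n\nu^{nm^2}$.

Every Markov forest can be written as a rooted tree. Replace each table entry $p$ by $(\lfloor(\nu-m)p\rfloor+1)/\nu$, and complete each row to total mass one. No entry shrinks by more than a factor $1-m/\nu$. Hence every forest is pointwise at most $e^\varepsilon$ times a member of $\mathcal T$.

We shall also use a standard moment bound. If $X$ is a sum of martingale differences bounded by constants $c_v$, and the $\epsilon_v$ are independent uniform signs, then convexity gives

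$$\mathbb E X^{2r}\le\mathbb E\Big(\sum_vc_v\epsilon_v\Big)^{2r}\le\Big(r\sum_vc_v^2\Big)^r. \tag{1}$$

### 2.1 A SHALLOW COMMON ORDER

Given a spanning tree and an order on $[n]$, let $C(v)$ be the component of $v$ in the subgraph induced by $v$ and the later nodes. Its outer boundary $\partial C(v)$ consists of earlier nodes. Daskalakis and Pan (2017) showed that any two trees have a common order with bounded boundaries. We also need the sets $C(v)$ to overlap little. We obtain this by contracting both trees in parallel, in the manner of Miller and Reif (1985).

**Lemma 1.** Let $D=\lceil81\ln n\rceil+1$. Any two spanning trees on $[n]$ have a common order such that, in each tree, $|\partial C(v)|\le4$ for all $v$, and every node lies in at most $D$ of the sets $C(v)$.

*Proof.* We remove nodes in rounds, and order them by reversing the removals. Let $R$ be the set of remaining nodes. In one tree, a *block* is either an edge inside $R$ or a component of removed nodes. Its members are its endpoints or its boundary nodes, respectively. We maintain the invariant that every block has at most four members.

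The incidence graph between $R$ and the blocks is a tree. Root it at a node of $R$. The *neighbors* of $v$ are the nodes at distance two from $v$, and its *children* are the neighbors below it. Removing $v$ creates the component $C(v)$, whose boundary is the set of neighbors of $v$.

Call $v$ *blocked* if it has at least five neighbors. At most three neighbors are not children, so a blocked node has at least two children. Let $b_2$ count the blocked nodes with exactly two children, and $b_3$ the other blocked nodes. Counting children gives $2b_2+3b_3\le|R|$.

A node counted by $b_2$ has a parent block with four members, so it is the child of a node with at least three children. These $b_2$ nodes are therefore distinct from their $2b_2$ children, and $3b_2\le|R|$. The two inequalities give $b_2+b_3\le4|R|/9$.

Thus at least $|R|/9$ nodes are blocked in neither tree. Each has at most eight neighbors in total. So at least $|R|/81$ of them are pairwise non-neighbors in both trees, and we remove these. This preserves the invariant, and in each tree the sets $C(v)$ created in one round are disjoint. There are at most $D$ rounds. □

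### 2.2 THE LOG-LIKELIHOOD RATIO

Fix $P_0,P\in\mathcal T$ and an order given by Lemma 1. Write $C(v)$ for the components in $P_0$ and $C'(v)$ for those in $P$. By the Markov property,

$$Y(x):=\ln\frac{P(x)}{P_0(x)}=\sum_vy_v(x),\qquad y_v(x)=\ln\frac{P(x_v\mid x_{\partial C'(v)})}{P_0(x_v\mid x_{\partial C(v)})}.$$

The term $y_v$ depends on the set $A_v=\{v\}\cup\partial C(v)\cup\partial C'(v)$, of size at most 9. Any assignment to five variables has probability at least $\nu^{-5}$, so $|y_v|\le B:=5\ln\nu$. Let $\mathbb E_v$ average over $x_v\sim P_0(\cdot\mid x_{\partial C(v)})$. Then $\mathbb E_ve^{y_v}=1$.

For a cell $Z=\{x_U=a\}$ and $v\notin U$, let $w_v=\max_{x\in Z}y_v(x)^2$. The *energy* of the cell and the *realized energy* of an outcome are

$$\mathcal E=\sum_{v\notin U}w_v,\qquad h(x)=\sum_{v\notin U}y_v(x)^2.$$

For $v\notin U$, let $\tilde y_v$ equal $y_v$ when $x$ agrees with $a$ on $A_v\cap U$, and 0 otherwise. Then $|\tilde y_v|\le\sqrt{w_v}$ everywhere, and $\mathbb E_ve^{\tilde y_v}=1$. With $\kappa=1/(B+2)$, define

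$$X=\sum_{v\notin U}(\mathrm{Id}-\mathbb E_v)\tilde y_v,\qquad X'=\sum_{v\notin U}(\mathrm{Id}-\mathbb E_v)(\tilde y_v+\kappa\tilde y_v^2).$$

Under $P_0$, these are sums of martingale differences bounded by $2\sqrt{w_v}$ and $4\sqrt{w_v}$, respectively.

We have $|\mathbb E_v\tilde y_v|\le w_v$. This is clear when $w_v\ge1$, and otherwise it follows from $0\le e^y-1-y\le y^2$ on $[-1,1]$. Hence, on $Z$,

$$Y=X+\Delta,\qquad\Delta=\sum_{v\notin U}\mathbb E_v\tilde y_v+\sum_{v\in U}y_v, \tag{2}$$

and the sup norms of the summands of $\Delta$ add up to at most $\mathcal E+B|U|$.

Next, $y+\kappa y^2\le e^y-1$ for $y\ge-B$. For negative $y$, this follows from $e^{-z}\ge(2-z)/(2+z)$. Thus $\mathbb E_v(\tilde y_v+\kappa\tilde y_v^2)\le0$, and on $Z$,

$$X'\ge Y+\kappa h-B|U|. \tag{3}$$

The analysis uses smoothness only through the next lemma.

**Lemma 2.** For $\alpha\ge1$, let $q=\lceil4\alpha\sigma^{-9}\rceil$ and $u(\alpha)=324q(\lceil\log_2(nB^2)\rceil+1)$. Every cell has a partition into cells $Z$, each pinning at most $u(\alpha)$ further coordinates, such that for every $\sigma$-smooth $\mathcal D$,

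$$\mathcal D\big(\mathcal E>1+4\sigma^{-9}h(x)\ \big|\ Z\big)\le e^{-\alpha}.$$

*Proof.* The *load* of an unpinned coordinate $i$ is the sum of $w_v$ over all $v\notin U$ with $i\in A_v$. The loads add up to at most $9\mathcal E$. Call a cell *final* if $\mathcal E\le1$ or if all loads are at most $\mathcal E/(18q)$.

Split a non-final cell by pinning all coordinates with load above $\mathcal E/(36q)$. There are at most $324q$ of them. Pinning never increases loads, so each new cell is either final or has less than half the previous energy. Since $\mathcal E\le nB^2$, we reach final cells within the stated budget.

Consider a final cell with $\mathcal E>1$. For each $v\notin U$, choose an assignment to $A_v\setminus U$ that attains $w_v$. Draw $v$ with probability $w_v/\mathcal E$, and let $H(x)$ be the probability that $x$ matches the assignment of $v$. Then $h\ge\mathcal EH$.

Now draw $x\sim\mathcal D(\cdot\mid Z)$ and $q$ independent indices. Expose the indices one at a time, together with the coordinates of $x$ that they use. By the load bound, each index avoids all previously exposed unpinned coordinates with probability at least $1/2$. In that case it is matched with conditional probability at least $\sigma^9$. Therefore $\mathbb E(1-H)^q\le(1-\sigma^9/2)^q$. Markov's inequality gives

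$$\Pr(H<\sigma^9/4)\le\Big(\frac{1-\sigma^9/2}{1-\sigma^9/4}\Big)^q\le e^{-q\sigma^9/4}\le e^{-\alpha}.\qquad\square$$

## 3 FORECASTING AROUND A TREE

The order in Lemma 1 depends on the unknown tree $P$. We now express $X$ and $X'$ through statistics that depend only on $P_0$.

### 3.1 VIEWS

Decompose the tree of $P_0$ by centroids. The only *piece* of level 0 is $[n]$. Deleting a centroid from a piece leaves components of at most half its size, and these are pieces of the next level. Pieces of one level are disjoint and non-adjacent. Label them by distinct strings of $\lceil\log_2n\rceil$ bits.

A *view* consists of a level at most $\log_2n$ and an assignment to at most eight bit positions. It *hides* the pieces of that level whose labels agree with the assignment. Let $O$ be the set of nodes that are not hidden. The number $V$ of views is $O(\log^9n)$.

A *slot* $j$ is a view together with one of its hidden pieces $K$. Define $\xi_j(x)\in[-1,1]^d$ as follows. Its coordinate for the pattern $\mathbf 1[x_A=a]$ is

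$$\mathbf 1[x_A=a]-P_0(X_A=a\mid X_O=x_O)$$

if $A\subseteq K\cup O$, and 0 otherwise. For arrays indexed by slots, we use the dual norms

$$\|\theta\|^2=\sum_j\|\theta_j\|_1^2,\qquad\|g\|_*^2=\sum_j\|g_j\|_\infty^2.$$

**Lemma 3.** Let each $\zeta_v$ be a function of $x_{A_v}$ with $\mathbb E_v\zeta_v=0$ and $|\zeta_v|\le c_v$. Then $\sum_v\zeta_v(x)=\langle\theta,\xi(x)\rangle$ for some $\theta$ with $\|\theta\|^2\le Dm^{18}\sum_vc_v^2$.

*Proof.* Let $K$ be the deepest piece containing $C(v)$. Since $C(v)$ is connected, it contains the centroid of $K$. At most eight other pieces of the same level meet $A_v$. For each of them, choose a bit where its label differs from that of $K$. This gives a view that hides $K$ and has $A_v\subseteq K\cup O$. Assign $v$ to the resulting slot $j$.

The set $A_v\setminus\{v\}$ lies outside $C(v)$. So under $P_0$, the function $\zeta_v$ has mean zero given all variables outside $C(v)$, and hence given $X_O$. It follows that $\zeta_v=\sum_a\zeta_v(a)\,\xi_{j,(A_v,a)}$. These coefficients have $\ell_1$ norm at most $m^9c_v$.

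By Lemma 1, applied to the centroid of $K$, at most $D$ nodes are assigned to each slot. The bound follows from the Cauchy–Schwarz inequality. □

### 3.2 THE FORECASTER

Fix one view, with slots $1,\dots,J$, where $J\le n$, and fix an integer $r\ge1$. In each trial the forecaster reads $\xi_1,\dots,\xi_J$ in order. Before reading $\xi_j$, it produces a *forecast* $g_j$ and a *bet* $b_j$ in $\mathbb R^d$. It is an instance of defensive forecasting (Vovk et al., 2005), analyzed with the potential of Blackwell (1956).

Within a trial, put $\rho_j=\xi_j-g_j$ and $\Omega_0=1$, and let

$$\Phi_j=(1,\rho_1,\dots,\rho_{j-1})^{\otimes(2r-1)},\qquad\omega_j=\Omega_{j-1}\mathbf 1[\Omega_{j-1}\le e^r],\qquad\Omega_j=\Omega_{j-1}-\frac{\omega_j\langle b_j,\rho_j\rangle}{10}.$$

The forecaster stores two sums over past trials:

$$\Theta_j=\sum\rho_j\Phi_j^\top,\qquad\Lambda_j=-\sum\omega_j\langle b_j,\rho_j\rangle.$$

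It computes $\mathbf a=\Theta_j\Phi_j$ and $\lambda=(\Lambda_j)_+\omega_j$, and sets

$$b_j=\frac{\mathbf a}{\max(\lambda,\|\mathbf a\|_1)},\qquad g_j=\|b_j\|_1\operatorname{sign}(\mathbf a).$$

Both are zero if $\mathbf a=0$. Writing $\beta_j=\|b_j\|_1$, we have $\|g_j\|_\infty=\beta_j\le1$ and $\langle b_j,g_j\rangle=\beta_j^2$.

The bets define the *side model* of this view for the current trial:

$$S(x)=P_0(x)\prod_{j=1}^J\Big(1+\frac{\langle b_j,\xi_j(x)\rangle}{10}\Big).$$

Given $X_O$, the hidden pieces are independent under $P_0$, and each $\xi_j$ has mean zero. The bet $b_j$ depends on $x$ only through $x_O$ and the earlier pieces. So $S$ is a probability distribution, and it can be sampled piece by piece using rejection.

**Lemma 4.** Consider any sequence of $T\ge(50n^3d)^{2r}$ outcomes.

(a) For each $\theta$, all but $2e^{-r}T$ trials satisfy $\big(\sum_j\langle\theta_j,\rho_j\rangle\big)^2\le11r\sum_j\|\theta_j\|_1^2$.

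(b) All but $2e^{-r}T$ trials satisfy $\sum_j\|g_j\|_\infty^2\le20\big(\ln\frac{S(x^t)}{P_0(x^t)}+r\big)$.

*Proof.* We first claim that $\langle\mathbf a-\lambda b_j,\rho_j\rangle\le0$. If $\|\mathbf a\|_1\le\lambda$, the first argument vanishes. Otherwise it is a positive multiple of $\mathbf a$, and $\langle\mathbf a,\xi_j-\operatorname{sign}\mathbf a\rangle\le0$.

By the claim, the potential $\|\Theta_j\|_F^2+(\Lambda_j)_+^2$ grows in one trial by at most

$$\|\rho_j\|_2^2\|\Phi_j\|_2^2+4e^{2r}\le(5nd)^{2r}.$$

After $T$ trials, $\|\Theta_j\|_F$ and $\Lambda_j$ are therefore at most $(5nd)^r\sqrt T$.

(a) Normalize so that $\sum_j\|\theta_j\|_1^2=1$. Put $c_j=2\|\theta_j\|_1$ and $M_j=\sum_{i\le j}\langle\theta_i,\rho_i\rangle$. Let $p_j(y)=\mathbb E(y+\sum_{i>j}c_i\epsilon_i)^{2r}$. Slots with $c_j=0$ can be ignored. For the others, convexity gives

$$p_j(M_j)\le p_{j-1}(M_{j-1})+\frac{\langle\theta_j,\rho_j\rangle}{2c_j}\big[p_j(M_{j-1}+c_j)-p_j(M_{j-1}-c_j)\big].$$

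The bracket is a polynomial of degree at most $2r-1$ in $\rho_1,\dots,\rho_{j-1}$. Its coefficients have $\ell_1$ norm at most $2(3\sqrt n)^{2r}$. So the last term is a fixed linear functional of $\rho_j\Phi_j^\top$, of norm at most $(9n)^r$. Summing over slots and trials and using (1),

$$\sum_tM_J^{2r}\le T(4r)^r+n(9n)^r(5nd)^r\sqrt T\le2T(4r)^r.$$

Markov's inequality proves (a), since $4e<11$.

(b) We have $\Omega_J>0$ and $\sum_t\Omega_J=T+\sum_j\Lambda_j/10\le2T$. So $\Omega_J\le e^r$ in all but $2e^{-r}T$ trials. Once the sequence $\Omega_j$ exceeds $e^r$, it stays constant. In those trials, therefore, $\Omega_J=\prod_j(1-\langle b_j,\rho_j\rangle/10)$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get

$$r\ge\sum_j\Big(\frac{\beta_j^2-\langle b_j,\xi_j\rangle}{10}-\frac{4\beta_j^2}{100}\Big),\qquad\ln\frac S{P_0}\ge\sum_j\Big(\frac{\langle b_j,\xi_j\rangle}{10}-\frac{\beta_j^2}{100}\Big).$$

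Adding these inequalities proves (b). □

## 4 ONLINE MIXTURES OF FORESTS

The online mixture density estimation (OMDE) algorithm works in blocks of $T_0$ trials and restarts after each block. It marks a few trials at random as *anchors*, and uses them to build a *pool* of trees.

**Parameters.** Each line below depends only on earlier ones, and $c_0$ is a sufficiently large absolute constant.

1. $I=\lceil\log_2(n\ln\nu)\rceil$, $\ n_1=n^2m^2+1$, $\ \Gamma=(BDV/\sigma)^{c_0}$.
2. $\mu=1/(e^2\ln d)$, $\ \eta=\mu/(8\Gamma)$, $\ s=\lceil32\Gamma^2/\mu\rceil$.
3. $\ell_{\max}=n\ln m+\ln(2/\varepsilon)+3$, $\ \delta=1/\lceil8k\ell_{\max}/\varepsilon\rceil$.
4. $N_1=I((s+1)n_1)^I$, $\ u=I\cdot u(\ln(N_1/\delta))$, $\ N_2=N_1m^u$.
5. $r=\lceil\ln(2(s+3)VN_2/\delta)\rceil$, $\ N_0=\lceil\frac{16}\delta(sN_2+\ln(3|\mathcal T|/\delta))\rceil$.
6. $N=(I+1)\big(n_1(nm+1)^u(N_0+1)^s\big)^I$, $\ \gamma=\varepsilon/N$.
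7. $W_*=\lceil3000rVs^2\Gamma+Bu+\ln(2NV/\varepsilon)\rceil$, $\ W_i=2^{I-i}W_*$ for $0\le i\le I$.

Thus $s,u,r,W_*$ are polylogarithmic, and $N_0,N_1,N_2,N$ are quasi-polynomial. Lemma 7 will supply a polylogarithmic $d'$ and a quasi-polynomial $R'$. The block length $T_0$ is chosen last, as a sufficiently large quasi-polynomial multiple of $1/\delta$.

**Proposing trees.** The subroutine $\mathrm{LIST}(P_0,W,Z,\tau)$ takes a tree, a scale, a cell and a sequence $\tau$ of at most $s$ anchors.

Add to the slots of $P_0$ a slot 0, with $\xi_0(x)=g_0=\sqrt W\phi(x)$. Let $g^t$ collect the forecasts for all slots in trial $t$, with the forecasters of $P_0$ run from the start of the block.

For $P\in\mathcal T$, obtain $f_P$ from $\ln P$ by rounding the logarithm of each table entry down to a multiple of $1/(nm^2)$. Then $\ln P-f_P$ is a nonnegative combination of patterns of total weight at most one. Define

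$$\mathcal K=\big\{\theta:\ f_{P_0}+\langle\theta,\xi(\cdot)\rangle\text{ agrees on }Z\text{ with a member of }\operatorname{conv}\{f_P:P\in\mathcal T\}\big\},$$

$$\theta(\tau)=\arg\min_{\theta\in\mathcal K}\ \mathcal R(\theta)-\eta\sum_{t\in\tau}\langle\theta,g^t\rangle,\qquad\mathcal R(\theta)=\frac12\sum_j\|\theta_j\|_p^2, \tag{4}$$

where $p=1+1/\ln d$. Note that $0\in\mathcal K$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, and $\|\cdot\|_p\ge\|\cdot\|_1/e$ on $\mathbb R^d$. So $\mathcal R$ is $\mu$-strongly convex for $\|\cdot\|$.

The subroutine deterministically returns at most $n_1$ trees $P_1\in\mathcal T$ such that

$$\max_{P_1}\ln P_1(x)\ge f_{P_0}(x)+\langle\theta(\tau),\xi(x)\rangle-1\quad\text{for all }x\in Z. \tag{5}$$

**The pool.** Let $\Pi_0$ contain one fixed tree of $\mathcal T$. For $i<I$, let $\Pi_{i+1}$ be the union of $\mathrm{LIST}(P_0,W_i,Z,\tau)$ over all $P_0\in\Pi_i$, all cells with at most $u$ pinned coordinates, and all sequences of at most $s$ current anchors. The pool is $\Pi=\bigcup_{i\le I}\Pi_i$. With at most $N_0$ anchors, $|\Pi|\le N$.

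**Predictions.** Let $P_x$ be the pool tree that gives $x$ the largest probability, with a fixed tie-breaking rule, and put $\hat P(x)=P_x(x)$. Let $\Psi(x)$ have the coordinates $\mathbf 1[P_x=P_0]\mathbf 1[x_A=a]$, for $P_0\in\Pi$ and $|A|\le d'$. Let $\bar S_t$ be one half of the uniform distribution plus one half of the average of all side models of pool trees. For a vector $z$, define

$$\tilde Q_{t,z}(x)=\hat P(x)\big(\gamma+\langle z,\Psi(x)\rangle_+\big)+\varepsilon\bar S_t(x),\qquad G(z)=\sum_x\tilde Q_{t,z}(x).$$

The learner plays $Q_t=\tilde Q_{t,z}/G(z)$.

To update $z$, put $o_t=\gamma+\varepsilon\bar S_t(x^t)/\hat P(x^t)$. Let $\chi_t(y)=-\ln(o_t+y)$ for $y\ge0$, extended to $y<0$ by its tangent at 0. The surrogate loss

$$\ell_t(z)=\chi_t(\langle z,\Psi(x^t)\rangle)-\ln\hat P(x^t)+G(z)-1$$

is convex. Since $\ln G\le G-1$, it is at least the log-loss of $\tilde Q_{t,z}/G(z)$.

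An unbiased subgradient of $G$ is obtained by drawing one $x'\sim P_0$ for each $P_0\in\Pi$, and summing the vectors $\mathbf 1[P_{x'}=P_0]\mathbf 1[\langle z,\Psi(x')\rangle>0]\Psi(x')$. The resulting unbiased subgradient $\hat\nabla_t$ of $\ell_t$ has Euclidean norm at most $G'=(N+1/\gamma)(nm+1)^{d'}$.

> **Algorithm 1: OMDE (one block)**
>
> *Initialization step*
>
> 1. Build $\Pi$ with no anchors, and set $z\leftarrow0$.
>
> *Trials.* For $t=1,\dots,T_0$:
>
> 2. Play $Q_t=\tilde Q_{t,z}/G(z)$ and receive $x^t$.
> 3. *Parameter update.* Project $z-\frac{NR'}{G'\sqrt{T_0}}\hat\nabla_t$ onto the Euclidean ball of radius $NR'$ to get the new $z$. Update all forecasters.
> 4. *Structure update.* Toss a coin with heads probability $N_0/(2T_0)$. On heads, if there are fewer than $N_0$ anchors, make $t$ an anchor, rebuild $\Pi$, replay the block for the new forecasters, and set $z\leftarrow0$.

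**Theorem 1.** OMDE has quasi-polynomial per-round time. Each $Q_t$ can be sampled exactly in expected quasi-polynomial time. It can be evaluated to relative error $\beta$, with high probability, in time $\exp(L^{O(1)})/\beta^2$.

*Proof.* Conditional probabilities in a tree are computed by message passing, and all stored arrays have quasi-polynomial size. It remains to implement LIST and to normalize the predictions.

The function $f_P$ is linear in the 0/1 vector that selects a parent and a table for each node. Linear optimization over these vectors reduces to enumerating the at most $\nu^{m^2}$ tables and finding an optimal arborescence (Edmonds, 1967).

A piece has at most $\log_2n$ outside neighbors. So every coordinate of $\xi$ depends on at most $9+\log_2n$ variables. A sum of such functions vanishes on $Z$ if and only if it vanishes within that Hamming distance of one fixed point of $Z$. After rescaling slot 0, the set $\mathcal K$ is thus the projection of a rational polyhedron of quasi-polynomial dimension with a quasi-polynomial separation oracle.

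Over such a polyhedron, the ellipsoid method minimizes (4) in time quasi-polynomial times a polynomial in the number of bits of accuracy. It also decomposes the selection vector of the solution into vertices (Grötschel et al., 1988). By strong convexity, we can ensure that $\langle\theta,\xi(x)\rangle$ has error at most one for every $x$. The functions $f_P$ span a space of dimension at most $n^2m^2$, so Carathéodory's theorem leaves at most $n_1$ trees. A maximum is at least an average, which gives (5).

Finally, $\tilde Q_{t,z}$ can be evaluated exactly and has mass at least $\varepsilon$. It is at most a quasi-polynomial multiple of the average of $\bar S_t$ and the pool trees. Rejection sampling and importance sampling give the remaining claims. □

## 5 REGRET ANALYSIS

We analyze one block. The structural part shows that the pool and its side models coarsely cover every tree. The parametric part shows that a suitable $z$ closes the remaining gap.

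### 5.1 STRUCTURAL REGRET

Call trial $t$ *bad for* $P\in\mathcal T$ if both of the following hold:

- $P(x^t)>e^{W_*}P_0(x^t)$ for every tree $P_0$ in the current pool;
- $P(x^t)>e^{-W_*}S(x^t)$ for every side model $S$ of a tree in the current pool.

Fix $P$. For the analysis only, we maintain a hierarchy of *stations* at levels $0,\dots,I-1$. A station of level $i$ has a tree $P_0\in\Pi_i$, a cell $Z$, and a *record* $\tau$ of anchors, which is initially empty. Its current list is $\mathrm{LIST}(P_0,W_i,Z,\tau)$.

The stations of level 0 use the initial tree and the cells that Lemma 2 gives for that tree, $P$ and $\mathcal X$. Whenever a station of level $i<I-1$ is created or changes its record, each tree $P_1$ in its list creates stations of level $i+1$. These use $P_1$ and the cells that Lemma 2 gives for $P_1$, $P$ and $Z$.

We route each bad trial down the hierarchy, maintaining the invariant

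$$x^t\in Z\quad\text{and}\quad\ln\frac{P(x^t)}{P_0(x^t)}\le W_i. \tag{6}$$

It holds at one station of level 0, since $W_0\ge n\ln\nu$. Suppose that some $P_1$ in the current list has $\ln(P(x^t)/P_1(x^t))\le W_{i+1}$. Then $i+1<I$, because the trial is bad and $W_I=W_*$. The trial moves to the station of $P_1$ whose cell contains $x^t$. If there is no such $P_1$, the trial *stops*.

Each station has two vectors attached to it. Put $W=W_i$, and apply Section 2.2 to $P_0$, $P$ and $Z$. Lemma 3 gives $\theta'$ with

$$X'=\langle\theta',\xi\rangle,\qquad\|\theta'\|^2\le16Dm^{18}\mathcal E.$$

Next, represent $X$ by Lemma 3, and put $\Delta$ and the rounding errors into slot 0. By (2), this gives $\theta^*\in\mathcal K$ such that $f_{P_0}+\langle\theta^*,\xi\rangle=f_P$ on $Z$, and

$$\|\theta^*\|^2\le4Dm^{18}\mathcal E+\frac{(m^9(\mathcal E+Bu)+2)^2}W. \tag{7}$$

A bad trial is *regular* if the following hold at the station where it stops.

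- **(R1)** $\mathcal E\le1+4\sigma^{-9}h(x^t)$.
- **(R2)** The inequality of Lemma 4(b) holds for every view of $P_0$.
- **(R3)** $|\langle\theta,\xi(x^t)-g^t\rangle|\le\sqrt{11rV}\,\|\theta\|$ for $\theta=\theta'$ and for $\theta=\theta^*-\theta(\tau)$.

If a regular trial becomes an anchor, we append it to the record of that station. Records change in no other way.

**Lemma 5.** No record ever contains more than $s$ trials.

*Proof.* Consider a regular trial that stops at a station whose record has length at most $s$.

*The forecast is short.* By badness and (6), every side model of $P_0$ satisfies $\ln(S(x^t)/P_0(x^t))\le W_*+W\le2W$. Hence (R2) gives

$$\|g^t\|_*^2\le W+20V(2W+r)\le61VW\le\Gamma W. \tag{8}$$

*The target is short.* By (8) and (R3),

$$X'(x^t)\le9\sqrt{VW}\,\|\theta'\|\le36m^9\sqrt{VDW\mathcal E}.$$

Badness gives $Y(x^t)>0$, and we have $Bu\le W$. So (3) and (R1) yield

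$$\mathcal E\le C_1\big(W+\sqrt{W\mathcal E}\big),\qquad C_1=144\,\kappa^{-1}\sigma^{-9}m^9\sqrt{VD}.$$

Hence $\mathcal E\le4C_1^2W$. Substituting into (7) gives $\|\theta^*\|^2\le\Gamma W$, provided that $c_0$ is large enough.

*The trial makes progress.* Every trial in the record satisfies (8). Comparing $\theta(\tau)$ with 0 in (4) gives

$$\frac{\|\theta(\tau)\|^2}{2e^2}\le\eta s\sqrt{\Gamma W}\,\|\theta(\tau)\|.$$

It follows that $\|\theta^*-\theta(\tau)\|\le2s\sqrt{\Gamma W}$. Since the trial stops, (5) and $\ln P\le f_P+1$ give $\langle\theta^*-\theta(\tau),\xi(x^t)\rangle>W/2-2$. By (R3) and the choice of $W_*$,

$$\langle\theta^*-\theta(\tau),g^t\rangle\ge\frac W2-2-2s\sqrt{11rV\Gamma W}\ge\frac W4. \tag{9}$$

The vectors $\theta(\tau)$ along a record are the iterates of Follow the Regularized Leader with regularizer $\mathcal R/\eta$. Their regret against $\theta^*$ is at most $\mathcal R(\theta^*)/\eta+(\eta/\mu)\sum_t\|g^t\|_*^2$ (Shalev-Shwartz, 2012, Theorem 2.11). If the record reached length $s+1$, then (8) and (9) would give

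$$\frac{(s+1)W}4\le\frac{4\Gamma^2W}\mu+\frac{(s+1)W}8.$$

This contradicts $s\ge32\Gamma^2/\mu$. □

**Lemma 6.** In a $\sigma$-smooth environment, with probability at least $1-\delta$, every $P\in\mathcal T$ has at most $4\delta T_0$ bad trials in the block.

*Proof.* Fix $P$. By Lemma 5, a station produces at most $(s+1)n_1$ trees. Each of them creates stations whose cells partition the parent cell. So every outcome lies in the cells of at most $N_1$ stations. Each cell pins at most $u$ coordinates, so there are at most $N_2=N_1m^u$ stations in all.

*Failures of (R1).* The stations present at trial $t$ are determined by the past. By Lemma 2, the conditional probability that (R1) fails at some station whose cell contains $x^t$ is at most

$$\frac\delta{N_1}\sum_{\text{stations}}\mathcal D_t(Z)\le\delta.$$

By the Azuma–Hoeffding inequality, there are at most $2\delta T_0$ such trials, except with probability $e^{-2\delta^2T_0}$.

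*Failures of (R2) or (R3).* Each station uses at most $s+2$ vectors in (R3). Lemma 4 holds for every sequence and every vector, so it applies even though these vectors depend on the outcomes. If its part (a) holds in every view, then (R3) follows by Cauchy–Schwarz. The number of failures is thus at most $N_2(s+3)V\cdot2e^{-r}T_0\le\delta T_0$.

*Regular trials.* Whether a trial is regular is determined before its coin is tossed. Except with probability $e^{-N_0/6}$, the block has at most $N_0$ heads, and then every head creates an anchor. In that case at most $sN_2\le\delta N_0/4$ regular trials receive heads, by Lemma 5.

On the other hand, $\delta T_0$ coins produce $\delta N_0/2$ heads on average. By the Chernoff bound, the probability that there are at least $\delta T_0$ regular trials, and that the first $\delta T_0$ of them receive at most $\delta N_0/4$ heads, is at most $e^{-\delta N_0/16}$.

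A union bound over $\mathcal T$ gives total failure probability at most

$$|\mathcal T|\big(e^{-2\delta^2T_0}+e^{-\delta N_0/16}\big)+e^{-N_0/6}\le\delta.\qquad\square$$

### 5.2 PARAMETRIC REGRET

We next bound the likelihood ratio from above by a polynomial, where the ratio is not too large, while adding almost no mass. The two trees need not be close.

**Lemma 7.** There are a polylogarithmic $d'$ and a quasi-polynomial $R'$ with the following property. For all $P_0,P\in\mathcal T$, with $Y=\ln(P/P_0)$, there exist a set $\mathcal Y\subseteq\mathcal X$ and a function $\psi\ge0$ such that:

(a) $\psi$ is a combination of patterns of size at most $d'$, with coefficients of $\ell_1$ norm at most $R'$;

(b) $\gamma+\psi(x)\ge e^{Y(x)}$ whenever $Y(x)\le W_*$ and $x\notin\mathcal Y$;

(c) $\mathbb E_{P_0}(\psi-e^Y)_+\le\gamma$;

(d) $\mathcal D(\mathcal Y)\le\delta/N$ for every $\sigma$-smooth $\mathcal D$.

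*Proof.* Partition $\mathcal X$ by Lemma 2 with $\alpha=\ln(N/\delta)$, and put $u'=u(\alpha)$. There are at most $m^{u'}$ cells. Let $\mathcal Y$ consist of the outcomes with $\mathcal E>1+4\sigma^{-9}h(x)$ in their own cell. This gives (d). Set

$$r_1=\lceil W_*+\ln(m^{u'}/\gamma)\rceil,\qquad H=3000(r_1+Bu')\kappa^{-2}\sigma^{-18},\qquad r_2=\lceil100H\rceil.$$

We take $\psi=\sum_Z\mathbf 1_Z\psi_Z$. For (c), it suffices that each cell contribute at most $e^{W_*-r_1}$.

*Cells with $\mathcal E>H$.* Let $\vartheta=\kappa\sigma^9\mathcal E/8$, which is at least 1, and put

$$\psi_Z=e^{W_*}(X'/\vartheta)^{2r_1}.$$

Property (b) is trivial when $e^Y\le\gamma$. Otherwise, for $x\in Z\setminus\mathcal Y$, inequality (3) gives

$$X'\ge\ln\gamma+\kappa\sigma^9(\mathcal E-1)/4-Bu'\ge\vartheta.$$

So $\psi_Z\ge e^{W_*}$, which proves (b). By (1),

$$\mathbb E_{P_0}\psi_Z\le e^{W_*}\Big(\frac{1024\,r_1}{\kappa^2\sigma^{18}\mathcal E}\Big)^{r_1}\le e^{W_*-r_1}.$$

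*Cells with $\mathcal E\le H$.* Put

$$\psi_Z=\sum_{i<2r_2}\frac{Y^i}{i!}+e^{W_*}\frac{Y^{2r_2}}{(2r_2)!}.$$

Taylor's theorem gives $\psi_Z\ge e^Y$ when $Y\le W_*$, and clearly $\psi_Z>0$ when $Y>W_*$. It also gives $\psi_Z-e^Y\le e^{W_*}Y^{2r_2}/(2r_2)!$ everywhere. By (1) and (2), the $L_{2r_2}(P_0)$ norm of $\mathbf 1_ZY$ is at most $2\sqrt{r_2H}+2H\le0.22\,r_2$. Since $(2r_2)!\ge(2r_2/e)^{2r_2}$, the cell contributes at most

$$e^{W_*}(0.11e)^{2r_2}\le e^{W_*-r_1}.$$

Finally, $Y$ and $X'$ are combinations of patterns of size at most 9, with coefficients of $\ell_1$ norm at most $4nBm^9$. A product of patterns is a pattern or zero. So (a) holds with

$$d'=u'+18r_2,\qquad R'=3m^{u'}e^{W_*}(4nBm^9)^{2r_2}.\qquad\square$$

**Lemma 8.** In a $\sigma$-smooth environment, the regret of OMDE over one block is at most $6\varepsilon T_0$.

*Proof.* The anchors split the block into at most $N_0+1$ *phases*, each with a fixed pool. In one phase, projected gradient descent has regret at most $NR'G'\sqrt{T_0}$ on the linear losses $\langle\hat\nabla_t,\cdot\rangle$ (Zinkevich, 2003). The subgradient errors in a phase are martingale differences, and their sum has expected norm at most $G'\sqrt{T_0}$. So even for comparators $z^*$ in the ball, chosen in hindsight for each phase,

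$$\mathbb E\sum_t\ln\frac1{Q_t(x^t)}\le\mathbb E\sum_t\ell_t(z^*)+2(N_0+1)NR'G'\sqrt{T_0}. \tag{10}$$

The last term is at most $\varepsilon T_0$, by the choice of $T_0$.

Let $M$ be the best mixture in hindsight. Rounding its components gives $M'=\sum_{c\le k}\pi_cP_c$, with $P_c\in\mathcal T$ and $M'\ge e^{-\varepsilon}M$. Let $\psi_{P_0,c}$ and $\mathcal Y_{P_0,c}$ be given by Lemma 7 for $P_0$ and $P_c$. By part (a), there is a $z^*$ in the ball with

$$\langle z^*,\Psi(x)\rangle=\sum_c\pi_c\,\psi_{P_x,c}(x)\ge0.$$

Part (c) gives $\sum_x\hat P(x)\psi_{P_x,c}(x)\le1+N\gamma$ for each $c$. Also $\sum_x\hat P(x)\le N$. Hence $G(z^*)\le1+3\varepsilon$, and

$$\ell_t(z^*)\le-\ln\tilde Q_{t,z^*}(x^t)+3\varepsilon\le\ell_{\max}. \tag{11}$$

The second inequality uses the uniform part of $\bar S_t$.

Call a trial *good* if it is bad for no $P_c$, and $x^t$ lies in no set $\mathcal Y_{P_0,c}$ with $P_0\in\Pi$. In a good trial, each component falls into one of two cases.

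- If $P_c(x^t)\le e^{W_*}\hat P(x^t)$, then $P_c(x^t)\le\hat P(x^t)(\gamma+\psi_{P_{x^t},c}(x^t))$ by Lemma 7(b).
- Otherwise some side model has $P_c(x^t)\le e^{-W_*}S(x^t)\le2NVe^{-W_*}\bar S_t(x^t)\le\varepsilon\bar S_t(x^t)$.

Averaging over $c$ gives $\tilde Q_{t,z^*}(x^t)\ge M'(x^t)$. So in a good trial, $\ell_t(z^*)\le-\ln M(x^t)+4\varepsilon$.

For a fixed $P\in\mathcal T$, Lemma 7(d) shows that $x^t$ falls in one of the at most $N$ corresponding sets $\mathcal Y$ with conditional probability at most $\delta$. With probability at least $1-\delta$, this happens at most $2\delta T_0$ times for every $P$, by Azuma–Hoeffding and a union bound.

Together with Lemma 6, with probability at least $1-2\delta$, at most $6k\delta T_0$ trials are not good. By (11), such trials contribute at most $8k\delta\ell_{\max}T_0\le\varepsilon T_0$ in expectation. Substituting into (10) proves the lemma. □

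### 5.3 MAIN RESULTS

**Theorem 2.** There is an absolute constant $c$ such that the following holds. Given $n,m,k,\sigma,\varepsilon$, let $L=1/\sigma+\ln(nk/\varepsilon)$. There is a randomized improper learner with per-round time $\exp(L^c)$ whose regret against all mixtures of $k$ Markov forests satisfies

$$R_T\le\varepsilon T+\exp(L^c)$$

for every horizon $T$ and every adaptive $\sigma$-smooth environment. Its predictions can be sampled and evaluated as in Theorem 1.

*Proof.* Run OMDE with accuracy $\varepsilon/6$, and apply Lemma 8 to each complete block, conditionally on the past. The best losses of the separate blocks add up to at most the best overall loss. The final incomplete block has fewer than $T_0$ trials, and each costs at most $\ell_{\max}+\ln G(z)$. Its total cost is quasi-polynomial. □

**Corollary 1.** For $\sigma$-smooth environments, there is a Hannan-consistent learner for $\mathcal M_k$ whose time in trial $t\ge3$ is $\exp\big((1/\sigma+\ln(nk\ln t))^{O(1)}\big)$.

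*Proof.* Apply Theorem 2 on successive intervals of length $2^j$, with accuracy $1/(j+1)$, for $j\ge1$. The regret is at most $O(T/\ln T)+\exp\big((1/\sigma+\ln(nk\ln T))^{O(1)}\big)$, which is $o(T)$. □

**Corollary 2.** Let $\mathcal D$ be any $\sigma$-smooth distribution. With $\exp(L^{O(1)})$ independent samples and time, one can construct a distribution $Q$ such that

$$\mathbb E\,\mathrm{KL}(\mathcal D\|Q)\le\min_{M\in\mathcal M_k}\mathrm{KL}(\mathcal D\|M)+\varepsilon.$$

*Proof.* Run the learner with accuracy $\varepsilon/2$ until the bound on $R_T/T$ is at most $\varepsilon$. Return $Q_t$ for a uniformly random $t\le T$. Since $x^t$ is independent of $Q_t$, the expected excess KL divergence is at most $R_T/T$. □

## 6 A COMPUTATIONAL LOWER BOUND

For $S\subseteq[n]$, let $\mathcal D_S(x)=2^{-n}(1+\frac12\prod_{i\in S}x_i)$ on $\{\pm1\}^n$. This distribution is $1/4$-smooth, and it encodes a parity with noise rate $1/4$.

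The *sparse parity hypothesis* states that no randomized polynomial-time algorithm distinguishes samples of $\mathcal D_S$ from uniform samples, with success probability $2/3$, for every $S$ of size $\lceil\log_2n\rceil$. The known algorithms take time $n^{\Omega(\log n)}$ (see Valiant, 2015). The next reduction adapts the link between parities and product mixtures used by Feldman et al. (2008).

**Proposition 1.** Assume the sparse parity hypothesis, and let $k=m=2$ and $\sigma=1/4$. For no constant $a>0$ is there a learner with regret $\mathrm{poly}(n)T^{1-a}$ that runs in polynomial time and whose predictions can be evaluated to relative error $\beta$ in time $\mathrm{poly}(n,T,1/\beta)$.

*Proof.* Let $w=2^{-|S|}/4$. Let $M$ put weight $1-w$ on the uniform distribution, and weight $w$ on the uniform distribution over $\{x_S=\mathbf 1\}$. Both components are forests without edges. We have $2^nM(x)\ge(1-w)(1+\frac14\mathbf 1[x_S=\mathbf 1])$, so

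$$\mathbb E_{\mathcal D_S}\ln(2^nM)\ge2^{-|S|}\Big(\frac32\ln\frac54-\frac27\Big)\ge\frac1{50n}.$$

Suppose such a learner exists. Choose a polynomial $T\ge n^2$ for which its regret is at most $T/(100n)$, and put $\Lambda=\sum_t\ln(2^nQ_t(x^t))$.

Under $\mathcal D_S$, we have $\mathbb E\Lambda\ge T/(100n)$ and $\Lambda\le nT$. So $\Lambda\ge T/(200n)$ with probability at least $1/(200n^2)$. Under the uniform distribution, $\mathbb Ee^\Lambda=1$. So $\Lambda\ge T/(400n)$ with probability at most $e^{-n/400}$. Estimating $\Lambda$ in polynomially many independent runs distinguishes the two cases. □

## 7 DISCUSSION

For a single tree, the Chow–Liu algorithm has finite-sample guarantees even when the target is not a tree (Bhattacharyya et al., 2021). Averages over all trees can be computed with the matrix-tree theorem (Meila and Jaakkola, 2006), and Bhattacharyya et al. (2024) use this within online learning. Their predictions are mixtures, but their benchmark is one tree.

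For mixtures of trees, Meila and Jordan (2000) use expectation maximization, which may stop at a local optimum. Kumar and Koller (2009) use fractional covering to optimize a different divergence. Anandkumar et al. (2012) recover the components from independent samples of a mixture, under rank conditions and sparse separators in the union of the graphs. Feldman et al. (2008) learn mixtures of product distributions from their own samples, in time exponential in a power of $k$. We know of no published subexponential-time algorithm with vanishing excess log-loss against mixtures of trees with unknown, distinct structures, even for two components and independent smooth data.

Our notion of smoothness differs from that of Haghtalab et al. (2021), who bound the density relative to a fixed measure. A $\sigma$-smooth distribution can have exponentially large density relative to the uniform distribution.

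Several of our tools have precedents. Correcting a coarse list of models by polynomial density ratios has been used for Gaussian mixtures, with samples drawn from the mixture itself (Tuan and Hiep, 2026; Chen and Kalavasis, 2026). Chen and Kalavasis also fit the correction by a convex likelihood program. Section 5.2 follows the same plan, with one-sided approximations because our data need not follow the model. Enumerating the update sequences of a mistake-bounded learner goes back at least to Ben-David et al. (2009). Farina and Perdomo (2026) use defensive forecasting to build generative models. The new ingredient here is the construction of the list. Lemmas 1 to 5 show that, on most outcomes, either a side model beats the unknown tree or one of a few short update sequences halves the gap to it.

The main open problem is to remove smoothness. Without it, a tree may depend heavily on values that rarely occur, and Lemma 2 fails. It is also open whether polynomial time suffices when $k$, $\sigma$ and $\varepsilon$ are all constant, since Proposition 1 uses inverse polynomial accuracy.

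## References

A. Anandkumar, D. Hsu, F. Huang, and S. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proc. of COLT*, 2009.

A. Bhattacharyya, S. Gayen, P. G. John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.

A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *Proc. of STOC*, 2021.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

S. Chen and A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.

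C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *Proc. of COLT*, 2017.

J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 71B:233–240, 1967.

G. Farina and J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37(5):1536–1564, 2008.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. In *Proc. of FOCS*, 2021.

F. Koriche. Online forest density estimation. In *Proc. of UAI*, 2016.

M. P. Kumar and D. Koller. Learning a small mixture of trees. In *Proc. of NIPS*, 2009.

M. Meila and T. Jaakkola. Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 16(1):77–92, 2006.

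M. Meila and M. I. Jordan. Learning with mixtures of trees. *Journal of Machine Learning Research*, 1:1–48, 2000.

G. Miller and J. Reif. Parallel tree contraction and its application. In *Proc. of FOCS*, 1985.

S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2):107–194, 2012.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

D. N. Tuan and D. Q. Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Proc. of AISTATS*, 2005.

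M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. of ICML*, 2003.
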